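# On Estimating and Minimizing the Kullback–Leibler Discrepancy of Poisson Kernel Smoothers: Sharp Bandwidth Ranges for Positive Hölder Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quality of a kernel smoother of Poisson counts can be measured by the Kullback–Leibler (KL) discrepancy between the fitted and the true regression functions. Hannig & Lee (2006) estimated this discrepancy from lumped counts. They showed that the relative error vanishes along a single sequence of bandwidths $h=o(n^{-2/3})$, a range far below the optimal bandwidth. This article determines how far their result extends. The design is equally spaced, the kernel is compact, symmetric and unimodal, and the regression function is periodic, nonconstant and bounded away from zero.

Our first contribution is that, for Lipschitz functions and a lumping parameter of order $n^{3/5}$, the relative error of the same estimator vanishes uniformly over any sets of bandwidths on which $|\log(n^{1/5}h)|$ diverges uniformly. The second is a converse: at bandwidths of order $n^{-1/5}$, no estimator has vanishing relative error for all such functions. The exact range is obtained for every Hölder exponent in $(0,1]$, with modified estimators for exponents below $1/2$. The third is that, for Lipschitz functions and lumping of order $n^{3/5}$, minimizing the estimator over all bandwidths is asymptotically optimal. In contrast, a fixed lumping parameter gives an inconsistent fit for smooth signals of low intensity.

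*Key words and phrases:* asymptotic optimality; bandwidth selection; Kullback–Leibler discrepancy; loss estimation; Poisson counts.

*AMS classification:* Primary 62G08, secondary 62G20.

## 1 Introduction

We consider independent counts

$$y_j\sim \mathrm{Poisson}(f_j),\qquad f_j=f(j/n),\qquad j=0,\dots,n-1, \tag{1}$$

where the unknown function $f$ has period one and satisfies $0<M_2\le f\le M_1<\infty$. Indices of observations are read modulo $n$.

Throughout, the kernel $K$ is even, nonnegative, bounded, nonincreasing on $[0,\infty)$ and zero outside $[-1,1]$, with $\int K>0$. For a bandwidth $h\in(0,1/2)$ the kernel smoother is

$$\hat f_j=(W_hy)_j=\sum_m w_my_{j+m},\qquad w_m=\frac{K\{m/(nh)\}}{\sum_l K\{l/(nh)\}}. \tag{2}$$

Its window contains $b=2\lfloor nh\rfloor+1$ observations. Its KL discrepancy is

$$\Delta(h)=\Delta_{\mathrm{KL}}(\hat f,f)=\frac1n\sum_{j=0}^{n-1}\Big\{f_j-\hat f_j+\hat f_j\log\frac{\hat f_j}{f_j}\Big\}, \tag{3}$$

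with $0\log0=0$. Given nonempty sets $H_n\subset(0,1/2)$, we call statistics $T_n(h)$ *ratio consistent on $H_n$* if

$$\sup_{h\in H_n}\Big|\frac{T_n(h)}{\Delta(h)}-1\Big|\to0\quad\text{in probability.} \tag{4}$$

Hannig & Lee (2006) constructed an estimator of (3) from sums of $2k+1$ adjacent counts. Their Theorem 1 gives ratio consistency for Lipschitz $f$ along one bandwidth sequence, provided that $k\to\infty$, $k<b=o\{\min(n^{1/3},k^2)\}$ and $b$ grows polynomially. The best window for a Lipschitz function has $b$ of order at least $n^{2/3}$, so it is never covered. Their Remark 1 derives optimality of the selected bandwidth from a stronger form of consistency, which is assumed there.

This article finds exactly the sets $H_n$ on which (4) can be achieved over Hölder classes of nonconstant functions, and it proves the optimality statement. For Lipschitz functions the estimator of Hannig & Lee attains the largest possible range once $k$ is of order $n^{3/5}$. Two observations underlie the proofs. The estimation error is affine in the kernel weights, so it is enough to study moving averages. Also, the part of the error that is free of $h$ can be made much smaller than $n^{-1/2}$, because its linear terms cancel.

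Several authors have estimated KL losses for Poisson data, mostly with the arguments of (3) reversed; see Xiang & Wahba (1996), Deledalle (2017) and Massa & Benvenuto (2020). In that direction the identity of Hudson (1978) gives an estimator that is unbiased up to a constant. Deledalle (2017) notes that this approach does not apply to the direction (3) for discrete data, and refers to Hannig & Lee for that case. For squared error, Härdle & Marron (1985) prove optimality of cross-validation by separating out a term free of $h$, as we also do.

Estimation of squared error loss is closely tied to honest confidence sets (Li 1989, Juditsky & Lambert-Lacroix 2003, Robins & van der Vaart 2006). The rate $n^{-4s/(4s+1)}$ that appears below is familiar from that literature and from the estimation of integral functionals (Bickel & Ritov 1988, Birgé & Massart 1995). Robins & van der Vaart estimate the squared error of a single estimator computed from independent data. Here the loss is not quadratic, the smoother and the loss estimator use the same counts, and all bandwidths are treated together.

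Section 2 states the results and Section 3 discusses their scope. All proofs are in the appendices.

## 2 Theoretical Results

For vectors of length $n$ write $\langle u,v\rangle=n^{-1}\sum_ju_jv_j$ and $\|u\|^2=\langle u,u\rangle$. Functions of vectors act coordinatewise. Let $(S_mu)_j=u_{j+m}$, and let $U_r=(2r+1)^{-1}\sum_{|m|\le r}S_m$ be the moving average of radius $r<n/2$. Define

$$R(h)=\|W_hf-f\|^2+\frac1b,\qquad \rho(h)=h^4+\frac1b .$$

The quantity $R(h)$ measures the size of $\Delta(h)$ (Lemma 3), and $\rho(h)$ is the order of $R(h)$ for smooth nonconstant $f$ (Lemma 1). Note that $\rho(h)\ge n^{-4/5}/3$ for all $h$.

### 2.1 Estimating the Discrepancy from Lumped Counts

Take an integer $0\le k<n/2$ and put

$$q=2k+1,\qquad Y_j=\sum_{|m|\le k}y_{j+m},\qquad \alpha_j=a(Y_j)-\log q,\qquad \beta_j=\frac{B(Y_j)-Y_j\log q}{q}.$$

The lumped estimator of $\Delta(h)$ is

$$\hat\Delta^k(h)=\frac1n\sum_j\Big(y_j-\hat f_j+\hat f_j\log\hat f_j-\alpha_j\sum_{|m|>k}w_my_{j+m}-\beta_j\sum_{|m|\le k}w_m\Big). \tag{5}$$

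We consider two choices of the functions $a$ and $B$, both with $B(0)=0$.

* The *original version* is the estimator of Hannig & Lee. It has $a(0)=-2.10898$ and, for $y\ge1$,
$$a(y)=\log y+\frac{0.5}{y}-\frac{1.36177}{y^2}+\frac{2.15204}{y^3},\qquad B(y)=y\log y-\frac12 .$$
For this version set $\kappa=q^{-2}$.
* The *digamma version* has $a(y)=\psi(y+1)$ and $B(y)=y\psi(y)$, where $\psi=\Gamma'/\Gamma$. These functions are borrowed from entropy estimation (Grassberger 2003). For this version set $\kappa=e^{-M_2q}$.

The formula displayed by Hannig & Lee has $|m|\ge k$ in the first inner sum, which counts $|m|=k$ twice. Equation (5) follows the construction in their Appendix B.

The regularity of $f$ enters our first theorem only through

$$A_k=\|U_kf-f\|,\qquad \omega_k=\max_{|m|\le k}\|S_mf-f\|,$$

which satisfy $A_k\le\omega_k$. Put $e_k=A_k^2+\kappa+(nq)^{-1/2}$. The proof is in Appendix B.

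**Theorem 1.** *Suppose that $0<M_2\le f\le M_1$. For either version of (5) and every $h\in(0,1/2)$,*

$$\big|E\{\hat\Delta^k(h)-\Delta(h)\}\big|\le C\Big\{A_k^2+\kappa+R(h)^{1/2}A_k+\frac{q^{-1}+q\omega_k^2}{b}\Big\}, \tag{6}$$

$$\operatorname{var}\{\hat\Delta^k(h)-\Delta(h)\}\le \frac Cn\big\{R(h)+\omega_k^2+q^{-1}\big\}. \tag{7}$$

*Fix $\varepsilon\in(0,1/2)$ and let $\nu=n^{-1/2+\varepsilon}$. There are random variables $Z$ and $\zeta$, free of $h$, with $EZ^2\le Ce_k^2$ and $E\zeta^2\le C$, such that simultaneously for all $h\in(0,1/2)$*

$$\big|\hat\Delta^k(h)-\Delta(h)-Z\big|\le\zeta\Big[\{R(h)^{1/2}+\nu\}(A_k+\kappa+\nu)+\frac{q^{-1}+q\omega_k^2}{b}\Big]. \tag{8}$$

*The constant $C$ depends only on $K$, $M_1$, $M_2$ and $\varepsilon$.*

*If moreover $k\to\infty$, $k\le n^{2/3}$, $k\omega_k^2\to0$ and $e_k=o\{\inf_{H_n}R(h)\}$, then $\hat\Delta^k$ is ratio consistent on $H_n$.*

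**Remark 1.** The variance bound (7) is always $O(1/n)$, whereas the earlier bound is $O(b/n)$. If $f$ is Lipschitz then $\omega_k=O(k/n)$. Since $R(h)\ge1/b$, ratio consistency then holds whenever $k=o(n^{2/3})$ and $b=o[\min\{k^2,(n/k)^2,(nk)^{1/2}\}]$. This range contains that of Hannig & Lee, for constant as well as nonconstant $f$.

### 2.2 Finding the Exact Range of Bandwidths

For $0<s\le1$, let $\mathcal F_s$ be the class of positive, nonconstant, periodic functions that are Hölder continuous of order $s$. Thus $\mathcal F_1$ consists of Lipschitz functions. Put

$$\tau_n=\min\{n^{-1/2},\,n^{-4s/(4s+1)}\}.$$

For very rough functions we replace lumping by a Taylor expansion about a pilot estimate, with the powers estimated without bias. This is a standard device; see Jiao & Han (2020). Let $k=\lfloor n^{1/2}\rfloor$, fix an integer $L$, and define

$$\tilde f_j=\frac1{2k}\Big(1+\sum_{0<|m|\le k}y_{j+m}\Big),\qquad \ell(x,u)=\log u-\sum_{l=1}^L\frac{(1-x/u)^l}{l}.$$

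Expand $\ell(x,\tilde f_j)$ in powers of $x$ and replace each $x^l$ by $y_j(y_j-1)\cdots(y_j-l+1)$. Call the result $\alpha_j^*$, and set

$$\hat\Delta^*(h)=\frac1n\sum_j\big(y_j-\hat f_j+\hat f_j\log\hat f_j-\hat f_j\alpha_j^*\big)+w_0. \tag{9}$$

The next theorem is our main result. It is proved in Appendix C.

**Theorem 2.** *Let $0<s\le1$. There exist statistics that are ratio consistent on $H_n$ for every $f\in\mathcal F_s$ if and only if*

$$\inf_{h\in H_n}\frac{\rho(h)}{\tau_n}\to\infty. \tag{10}$$

*When (10) holds, the following estimators have this property:*

* *for $s\ge1/2$, the original version of (5) with $k\asymp n^{(4s-1)/(4s+1)}$;*
* *for $s>1/4$, the digamma version with the same $k$;*
* *for $s\le1/4$, the estimator (9) with $L\ge2/s$.*

*Furthermore, if $f\in\mathcal F_1$ has a derivative that is Hölder continuous of some positive order, then the original version with $k=\lceil n^{3/5}\log n\rceil$ is ratio consistent on the whole interval $(0,1/2)$.*

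**Remark 2.** For Lipschitz functions, (10) is equivalent to $\inf_{H_n}|\log(n^{1/5}h)|\to\infty$. The admissible windows are therefore those with $b\ll n^{4/5}$, including bounded $b$, together with those with $b\gg n^{4/5}$. The failure at $b\asymp n^{4/5}$ is not merely a lack of uniformity in $f$. For any proposed estimator, the proof shows that there is a fixed, continuously differentiable $f\in\mathcal F_1$ at which it is not ratio consistent.

### 2.3 Selecting the Bandwidth

The variable $Z$ in (8) has no effect on the location of a minimum. The discrepancy can therefore be minimized even over bandwidths at which its value cannot be estimated. Let $\hat h$ be any bandwidth at which the criterion in use is within $1/n$ of its infimum over $(0,1/2)$. The two results below are proved in Appendix D.

**Theorem 3.** *We have*

$$\frac{\Delta(\hat h)}{\inf_{0<h<1/2}\Delta(h)}\to1\quad\text{in probability} \tag{11}$$

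*in each of the following cases.*

*(a) $f\in\mathcal F_1$, and the criterion is the original version of (5) with $k/n^{1/5}\to\infty$ and $k=O(n^{3/5})$.*

*(b) $f$ has bounded variation over a period, is bounded away from zero and is not almost everywhere constant, and the criterion is the digamma version with $k=\lceil\log^2n\rceil$.*

*(c) $f\in\mathcal F_s$ with $0<s\le1/2$, and the criterion is (9) with $L\ge2/s$.*

*In case (a) with $n^{1/4}\le k\le n^{1/2}$, and in case (c), the ratio in (11) is $1+O_P(n^{-1/10+\varepsilon})$ for every $\varepsilon>0$.*

Hannig & Lee suggested $k=1$ on the basis of their numerical experience. At low intensities a fixed $k$ can fail completely.

**Proposition 1.** *Fix $k$ and use the original version of (5). If $f\in\mathcal F_1$ is twice continuously differentiable and $\max f\le1/\{5(2k+1)\}$, then $1/\Delta(\hat h)=O_P(1)$. In particular, the selected smoother is inconsistent.*

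### 2.4 Computational Issues

A large $k$ adds no cost. The $Y_j$ are differences of cumulative sums, and $\alpha_j$, $\beta_j$ and $\alpha_j^*$ are computed only once. Each evaluation of (5) or (9) then requires at most two circular convolutions, or $O(n\log n)$ operations.

## 3 Concluding Remarks

For positive nonconstant Lipschitz signals, the single choice $k\asymp n^{3/5}$ serves two purposes. It makes the lumped estimator ratio consistent on the largest range of bandwidths that any estimator can cover over this class. It also yields an asymptotically optimal bandwidth.

Like the theorem they extend, our results assume an equally spaced periodic design and a signal bounded away from zero. The tuning in Theorem 2 depends on $s$. We have not studied finite-sample performance or a data-driven choice of $k$. These questions, and the case of signals that touch zero, are left for future work.

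## A Preliminary Lemmas

Write $z=y-f$, and $\|X\|_p=(E|X|^p)^{1/p}$ for a random variable $X$. In Appendices A and B, the positive constants $c$ and $C$ depend only on $K$, $M_1$, $M_2$, and on $p$ or $\varepsilon$ where these occur. A subscript $f$ allows further dependence on $f$.

We use two elementary facts. For $x\ge0$ and $u>0$,

$$\frac{(x-u)^2}{2(x+u)}\le(\sqrt x-\sqrt u)^2\le u-x+x\log\frac xu\le\frac{(x-u)^2}{u}. \tag{12}$$

For $W=\sum_mw_mS_m$ with any symmetric weights summing to one, summation by parts gives

$$\langle f-Wf,v\rangle=\frac12\sum_mw_m\langle S_mf-f,\,S_mv-v\rangle. \tag{13}$$

The first lemma starts from Khinchine's representation of a unimodal kernel as a mixture of uniform ones.

**Lemma 1.** *There are probabilities $\pi_r=\pi_r(h)$, $0\le r\le nh$, such that*

$$W_h=\sum_r\pi_rU_r,\qquad \frac1b\le\sum_mw_m^2\le w_0=\sum_r\frac{\pi_r}{2r+1}\le\frac Cb, \tag{14}$$

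$$\sum_r\pi_r\big\{\|U_rf-f\|+(2r+1)^{-1/2}\big\}\le CR(h)^{1/2}. \tag{15}$$

*If $f$ is Riemann integrable and not almost everywhere constant, then for all large $n$*

$$R(h)\ge c_f\,\rho(h)\ \text{ for all }h,\qquad \langle f-W_hf,f\rangle\ge c_fh^2\ \text{ for }nh\ge C. \tag{16}$$

*If $f$ is twice continuously differentiable, then $R(h)\le C_f\,\rho(h)$.*

*Proof of (14):* Take $\pi_r=(2r+1)(w_r-w_{r+1})\ge0$. This gives both identities. Choose $u_0\in(0,1]$ with $K(u_0)>0$ and put $r_0=\lfloor u_0nh\rfloor$. Then $2r_0+1\ge u_0b/3$, so the denominator in (2) lies between $cb$ and $Cb$. Hence $w_0\le C/b$, and $w_m\ge c/b$ for $|m|\le r_0$. The bounds on $\sum w_m^2$ follow from the Cauchy–Schwarz inequality and $w_m\le w_0$.

*Proof of (15):* At a Fourier frequency $t=2\pi l/n\in[-\pi,\pi]$, the eigenvalue of $I-U_r$ is

$$\chi_r(t)=(2r+1)^{-1}\sum_{|m|\le r}(1-\cos mt).$$

It satisfies $c\min(1,r^2t^2)\le\chi_r(t)\le2\min(1,r^2t^2)$. For the lower bound, use $1-\cos mt\ge2m^2t^2/\pi^2$ when $r|t|\le\pi$. When $r|t|>\pi$, use $|1-\chi_r(t)|\le\{(2r+1)|\sin(t/2)|\}^{-1}\le1/2$.

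If $nh\ge1/u_0$, then $r_0\ge u_0nh/2$, and the eigenvalue of $I-W_h$ is at least

$$c\,\chi_{r_0}(t)\ge c\min\{1,(nht)^2\}. \tag{17}$$

Parseval's identity now gives $\|U_rf-f\|\le C\|W_hf-f\|$ for $r\le nh$. If $nh<1/u_0$, then $b\le C$ and $\|U_rf-f\|\le M_1\le Cb^{-1/2}$. Finally, $\sum_r\pi_r(2r+1)^{-1/2}\le w_0^{1/2}$ by Jensen's inequality.

*Proof of (16):* Choose $l\ge1$ for which the $l$th Fourier coefficient of $f$ is nonzero. The corresponding discrete coefficient is a Riemann sum, so it stays away from zero for large $n$. If $nh\ge1/u_0$, apply (17) at $t=2\pi l/n$. All eigenvalues of $I-W_h$ are nonnegative, so both $\|W_hf-f\|$ and $\langle f-W_hf,f\rangle$ are at least $c_fh^2$. If $nh<1/u_0$, then $\rho(h)\le C/b\le CR(h)$.

The last assertion of the lemma follows from Taylor's formula and the symmetry of the weights. ∎

Let $y'$ be an independent copy of $y$. For a function $F$ of $y$, let $F^{(i)}$ be its value when $y_i$ is replaced by $y_i'$. Call a random vector $\xi=\xi(y)$ *stable* if $E\xi=0$ and there are probabilities $t_m$, indexed modulo $n$, such that

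$$\|\xi_j-\xi_j^{(i)}\|_p\le Ct_{j-i}\quad\text{for all } i,\ j\text{ and }p\ge2 .$$

For example, $z$ and all the vectors $U_rz$ are stable.

**Lemma 2.** *If $\xi$ is stable, $v$ is nonrandom and $p\ge2$, then*

$$\|\langle v,\xi\rangle\|_p\le Cn^{-1/2}\|v\|,\qquad \|(U_r\xi)_j\|_p\le C(2r+1)^{-1/2}, \tag{18}$$

$$\big\|\langle U_rz,\xi\rangle-E\langle U_rz,\xi\rangle\big\|_p\le C\{n(2r+1)\}^{-1/2}. \tag{19}$$

*Proof:* For martingale differences $d_i$, the inequality of Burkholder (1973) states that $\|\sum d_i\|_p\le C\|(\sum d_i^2)^{1/2}\|_p$. Apply it to $d_i=E(F-F^{(i)}\mid y_0,\dots,y_i)$. Minkowski's and Jensen's inequalities then give the Efron–Stein type bound

$$\|F-EF\|_p^2\le C\sum_i\|F-F^{(i)}\|_p^2 .$$

For $F=\langle v,\xi\rangle$ we have $\|F-F^{(i)}\|_p^2\le Cn^{-2}\sum_jt_{j-i}v_j^2$. Summing over $i$ proves the first part of (18). The second part is the case in which $v$ equals $n/(2r+1)$ on a window of radius $r$ and is zero elsewhere.

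For $F=\langle U_rz,\xi\rangle$,

$$F-F^{(i)}=n^{-1}(y_i-y_i')(U_r\xi)_i+\langle U_rz^{(i)},\xi-\xi^{(i)}\rangle .$$

By Hölder's inequality and (18), each term has $L_p$ norm at most $Cn^{-1}(2r+1)^{-1/2}$. This proves (19). ∎

We also need a maximal inequality. Suppose that at most $n^2$ variables $X_i$ satisfy $\|X_i\|_p\le Cn^{-1/2}\sigma_i$ for every $p\ge2$, where $\sigma_i>0$. Bounding a maximum of $p$th powers by their sum, with $p\ge2/\varepsilon$, gives

$$\big\|\max_i|X_i|/\sigma_i\big\|_2\le Cn^{-1/2+\varepsilon}. \tag{20}$$

**Lemma 3.** *Let $H_n^*=\{h:R(h)\ge n^{-5/6}\}$. With probability tending to one, $\Delta(h)\le CR(h)$ for all $h\in H_n^*$. Moreover, $\sup_{H_n^*}R(h)/\Delta(h)=O_P(1)$.*

*Proof:* Put $v=\hat f-f$. By (14), $E\|v\|^2=\|W_hf-f\|^2+\langle1,f\rangle\sum w_m^2$ lies between $cR(h)$ and $CR(h)$. Also $\|v\|^2-E\|v\|^2=\sum_{r,r'}\pi_r\pi_{r'}G_{rr'}$, where

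$$G_{rr'}=2\langle U_rf-f,U_{r'}z\rangle+\langle U_rz,U_{r'}z\rangle-E\langle U_rz,U_{r'}z\rangle .$$

Lemma 2 gives $\|G_{rr'}\|_p\le Cn^{-1/2}\{\|U_rf-f\|+(2r+1)^{-1/2}\}$. By (20) with $\varepsilon=1/20$ and by (15),

$$\sup_h R(h)^{-1/2}\,\big|\|v\|^2-E\|v\|^2\big|=O_P(n^{-9/20}).$$

Since $9/20>5/12$, with probability tending to one we have $cR(h)\le\|v\|^2\le CR(h)$ throughout $H_n^*$. The upper bound on $\Delta(h)$ now follows from (12).

For the lower bound, note that $\hat f+f\le2M_1+|v|$. By (12) and the Cauchy–Schwarz inequality,

$$\|v\|^4\le2\Delta(h)\big\{2M_1\|v\|^2+\langle1,|v|^3\rangle\big\}.$$

Let $\zeta_1=\max_r(2r+1)\langle1,|U_rz|^3\rangle$. By (18) with $p=9$, $E\zeta_1^3\le C\sum_r(2r+1)^{-3/2}\le C$. Convexity and (14) give

$$\langle1,|v|^3\rangle\le4M_1\|W_hf-f\|^2+4\sum_r\pi_r\langle1,|U_rz|^3\rangle\le C(1+\zeta_1)R(h).$$

Hence, with probability tending to one, $R(h)\le C(1+\zeta_1)\Delta(h)$ on $H_n^*$. ∎

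## B Proof of Theorem 1

We begin with the properties of the lumped counts. Put $\lambda_j=EY_j=q(U_kf)_j$, and define

$$\xi=\alpha-E\alpha,\qquad \delta=E\alpha-\log f,\qquad \gamma_j=Y_ja(Y_j)-B(Y_j),\qquad \eta_j=\frac{Y_j-\lambda_j-\lambda_j\xi_j}{q}.$$

**Lemma 4.** *The vectors $\xi$, $\gamma-E\gamma$ and $q^{1/2}\eta$ are stable. Furthermore,*

$$\delta_j=\log\frac{(U_kf)_j}{f_j}+O(\kappa),\qquad \|\delta\|\le C(A_k+\kappa), \tag{21}$$

$$E\gamma_j=1+O(q^{-1}),\qquad E\{(Y_j-\lambda_j)\xi_j\}=1+O(q^{-1}). \tag{22}$$

*Proof:* Recall that $\psi(y+1)=\log y+1/(2y)+O(y^{-2})$ and $\psi(y+1)-\psi(y)=1/y$. For both versions it follows that $|a(y)-\psi(y+1)|\le C(1+y)^{-2}$, and that

$$\Big|a(y+1)-a(y)-\frac1{1+y}\Big|\le\frac{C}{(1+y)^2},\qquad |\gamma_j-1|\le\frac C{1+Y_j}. \tag{23}$$

Let $Y$ be Poisson with mean $\lambda\ge M_2$. Then $\|Y-\lambda\|_p\le C\lambda^{1/2}$. Also $\|(1+Y)^{-1}\|_p\le C/\lambda$, because $E[\{(Y+1)\cdots(Y+p)\}^{-1}]\le\lambda^{-p}$ for integer $p$. Next,

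$$E\psi(Y+1)=\log\lambda+\int_\lambda^\infty t^{-1}e^{-t}\,dt ,$$

since both sides have derivative $(1-e^{-\lambda})/\lambda$ and tend to $\psi(1)$ as $\lambda\to0$ (cf. Grassberger 2003, Equation 21). Thus $g(\lambda)=Ea(Y)-\log\lambda$ satisfies $|g(\lambda_j)|\le C\kappa$. As $\delta_j=\log\{(U_kf)_j/f_j\}+g(\lambda_j)$, this proves (21).

Relation (22) follows from (23), from $\lambda E(1+Y)^{-1}=1-e^{-\lambda}$, and from the identity $E\{(Y-\lambda)a(Y)\}=\lambda E\{a(Y+1)-a(Y)\}$ of Hudson (1978).

For stability only the indices $|i-j|\le k$ matter. Put $D=|y_i-y_i'|$ and $V=(1+Y_j)^{-1}+(1+Y_j^{(i)})^{-1}$. Applying (23) to each of the $D$ unit steps between $Y_j$ and $Y_j^{(i)}$ gives

$$|\xi_j-\xi_j^{(i)}|\le CDV,\qquad q\,|\eta_j-\eta_j^{(i)}|\le D\big\{(|Y_j-\lambda_j|+D)V+C\lambda_jV^2\big\}.$$

By Hölder's inequality, the right-hand sides have $L_p$ norms at most $Cq^{-1}$ and $Cq^{-1/2}$ respectively. Also $|\gamma_j-\gamma_j^{(i)}|\le CV$. All three vectors are therefore stable with $t_m=q^{-1}I_{\{|m|\le k\}}$. ∎

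*Reduction to moving averages:* The terms $\hat f_j\log\hat f_j$ cancel in $\hat\Delta^k(h)-\Delta(h)$, and what remains is affine in the weights. By (14),

$$\hat\Delta^k(h)-\Delta(h)=\sum_r\pi_r\mathcal E_r,$$

where $\mathcal E_r$ is the error obtained when $W_h$ is replaced by $U_r$. Define

$$Z=\langle1,z\rangle-\langle f,\xi+\delta\rangle,\qquad \Lambda(h)=\hat\Delta^k(h)-\Delta(h)-Z=\sum_r\pi_r(\mathcal E_r-Z).$$

For $r\ge k$, the last two terms in the summand of (5) add up to $-\alpha_j(U_ry)_j+\gamma_j/(2r+1)$. For $r\le k$ they add up to $-\beta_j$, whatever the value of $r$. Consequently

$$\mathcal E_r-Z=-\langle U_rf-f+U_rz,\ \xi+\delta\rangle+\frac{\langle1,\gamma\rangle}{2r+1},\qquad r\ge k, \tag{24}$$

$$\mathcal E_r-\mathcal E_k=\langle(U_r-U_k)f,\log f\rangle+\langle z,(U_r-U_k)\log f\rangle,\qquad r<k. \tag{25}$$

*The term $Z$:* Since $\langle1,U_kf\rangle=\langle1,f\rangle$, relation (21) gives $EZ=\Delta_{\mathrm{KL}}(f,U_kf)+O(\kappa)$. Since $\langle1,U_kz\rangle=\langle1,z\rangle$, we also have

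$$Z-EZ=\langle1,\eta\rangle+\langle U_kf-f,\xi\rangle .$$

By (12), (18) and Lemma 4,

$$|EZ|\le C(A_k^2+\kappa),\qquad \operatorname{var}Z\le \frac Cn(q^{-1}+A_k^2). \tag{26}$$

As $n^{-1/2}A_k\le A_k^2+1/n$ and $q\le n$, it follows that $EZ^2\le Ce_k^2$.

*Proof of (6):* Let $\mu_r=E(\mathcal E_r-Z)$. If $r\ge k$, independence gives

$$E\{(U_rz)_j\xi_j\}=\frac{E\{(Y_j-\lambda_j)\xi_j\}}{2r+1}.$$

Hence, by (22) and (24),

$$\big|\mu_r+\langle U_rf-f,\delta\rangle\big|\le\frac{C}{q(2r+1)},\qquad r\ge k .$$

If $r\le k$, then (13) gives $|\langle U_rf-f,\log f\rangle|\le C\omega_k^2$. Moreover, (21) and $\kappa\le Cq^{-2}$ give $|\langle U_rf-f,\delta\rangle|\le C(\omega_k^2+q^{-2})$. Using (25) and the bound for $\mu_k$, we obtain

$$\big|\mu_r+\langle U_rf-f,\delta\rangle\big|\le C(\omega_k^2+q^{-2})\le C\,\frac{q^{-1}+q\omega_k^2}{2r+1},\qquad r<k .$$

Averaging with the weights $\pi_r$ and using (14),

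$$\big|E\Lambda(h)+\langle W_hf-f,\delta\rangle\big|\le C\,\frac{q^{-1}+q\omega_k^2}{b}. \tag{27}$$

Finally, $|\langle W_hf-f,\delta\rangle|\le CR(h)^{1/2}(A_k+\kappa)$ and $R(h)\le C$. Together with (26) this proves (6).

*Proof of (7):* Let $X_r=\mathcal E_r-Z-\mu_r$ and

$$\sigma_r=\|U_rf-f\|+(2r+1)^{-1/2}+A_k+\kappa+\omega_kI_{\{r<k\}} .$$

We claim that $\|X_r\|_p\le Cn^{-1/2}\sigma_r$ for all $p\ge2$. For $r\ge k$, the random terms in (24) are

$$\langle U_rf-f,\xi\rangle,\qquad \langle U_rz,\delta\rangle,\qquad \frac{\langle1,\gamma\rangle}{2r+1},\qquad \langle U_rz,\xi\rangle .$$

After centering, the first three are bounded by (18) and the last by (19). For $r<k$, use (25), the bound for $X_k$, and (18) with $\|(U_r-U_k)\log f\|\le2\omega_k/M_2$. This proves the claim.

Put $\Pi=\sum_{r<k}\pi_r$, so that $\Pi\le\min(1,qw_0)$. By (15),

$$\sum_r\pi_r\sigma_r\le C\{R(h)^{1/2}+A_k+\kappa+\Pi\omega_k\}. \tag{28}$$

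Since $\Lambda(h)-E\Lambda(h)=\sum_r\pi_rX_r$, Minkowski's inequality and (26) give (7).

*Proof of (8):* By (20), the variable $\zeta_0=\max_r|X_r|/(\nu\sigma_r)$ satisfies $E\zeta_0^2\le C$. It does not depend on $h$, and

$$|\Lambda(h)-E\Lambda(h)|\le\zeta_0\,\nu\sum_r\pi_r\sigma_r .$$

Moreover, $\nu\Pi\omega_k\le\nu^2+\Pi\omega_k^2\le\nu^2+Cq\omega_k^2/b$. Combining these bounds with (27) and (28) gives (8) with $\zeta=C(1+\zeta_0)$.

*Proof of ratio consistency:* Take $\varepsilon=1/20$. Since $k\le n^{2/3}$, we have $e_k\ge cn^{-5/6}\ge c\nu^2$. Thus $A_k+\kappa+\nu\le Ce_k^{1/2}$, and $H_n\subset H_n^*$ for large $n$. By (8), uniformly in $h$,

$$\frac{|\hat\Delta^k(h)-\Delta(h)|}{R(h)}\le O_P(1)\Big[\frac{e_k}{R(h)}+\Big\{\frac{e_k}{R(h)}\Big\}^{1/2}+q^{-1}+q\omega_k^2\Big].$$

The bracket tends to zero uniformly on $H_n$. By Lemma 3 we may replace $R(h)$ by $\Delta(h)$ on the left. ∎

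## C Proof of Theorem 2

From now on constants may also depend on $f$, $s$ and $L$. For $f\in\mathcal F_s$, (16) gives $R(h)\ge c\rho(h)\ge cn^{-4/5}$. In particular, $H_n^*=(0,1/2)$ for large $n$.

*Sufficiency for $s>1/4$:* With $k\asymp n^{(4s-1)/(4s+1)}$ we have

$$A_k^2\le\omega_k^2\le C(k/n)^{2s}\asymp\tau_n,\qquad (nq)^{-1/2}\asymp\tau_n,\qquad k\omega_k^2\le C(k/n)^{1/2}\to0 .$$

For the digamma version, $\kappa=o(\tau_n)$. For the original version, $\kappa\asymp n^{-(8s-2)/(4s+1)}$, which is $O(\tau_n)$ when $s\ge1/2$. Hence $e_k=O(\tau_n)$, and Theorem 1 applies under (10).

*Functions with a Hölder derivative:* Suppose that $f'$ is Hölder of order $s'\in(0,1]$. Symmetry of the moving average gives $A_k\le C(k/n)^{1+s'}$, and also $\omega_k\le Ck/n$. With $k=\lceil n^{3/5}\log n\rceil$ we get $e_k=o(n^{-4/5})$ and $k\omega_k^2\to0$. Theorem 1 therefore applies with $H_n=(0,1/2)$.

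*Sufficiency for $s\le1/4$:* We prove more generally that if $f\in\mathcal F_s$, $s\le1/2$ and $L\ge2/s$, then for all $h$

$$|\hat\Delta^*(h)-\Delta(h)-Z^*|\le\zeta^*\nu R(h)^{1/2}, \tag{29}$$

where $Z^*=O_P(n^{-1/2})$ and $\zeta^*=O_P(1)$ are free of $h$. For $s\le1/4$ we have $\tau_n=n^{-1/2}$. Ratio consistency under (10) then follows from (29) with $\varepsilon=1/20$ and Lemma 3.

The Poisson moment bounds in the proof of Lemma 4 give

$$\|\tilde f_j\|_p+\|1/\tilde f_j\|_p\le C,\qquad \|\tilde f_j-f_j\|_p\le C\{k^{-1/2}+(k/n)^s\}\le Cn^{-s/2}.$$

Hence $\|(1-f_j/\tilde f_j)^L\|_p\le C/n$. Next, $\ell(u,u)=\log u$ and $x\,\partial_x\ell(x,u)=1-(1-x/u)^L$. Therefore $Q_j=\ell(f_j,\tilde f_j)-\log f_j$ satisfies

$$|Q_j|\le|1-f_j/\tilde f_j|^L\,|\log(f_j/\tilde f_j)|,\qquad \|Q_j\|_2\le C/n .$$

Let $E_j$ denote expectation over $y_j$ alone. The pilot $\tilde f_j$ does not involve $y_j$, so the Poisson factorial moments give

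$$E_j\alpha_j^*=\log f_j+Q_j,\qquad E_j(z_j\alpha_j^*)=f_j\,\partial_x\ell(f_j,\tilde f_j)=1-(1-f_j/\tilde f_j)^L .$$

Put $\xi^*=\alpha^*-E\alpha^*$ and $\delta^*=E\alpha^*-\log f$. It follows that

$$\delta_j^*=O(1/n),\qquad E(z_j\xi_j^*)=1+O(1/n),\qquad E(z_i\xi_j^*)=E(z_iQ_j)=O(1/n)\quad(i\ne j). \tag{30}$$

We check that $\xi^*$ is stable. First, $\|\alpha_j^*\|_p\le C$, which handles the replacement of $y_j$. Second, the derivative of $\alpha_j^*$ with respect to the pilot value $u$ is at most $C(1+y_j)^L(u^{-1}+u^{-L-1})$ in absolute value. Replacing $y_i$, for $0<|i-j|\le k$, changes the pilot by $|y_i-y_i'|/(2k)$. It therefore changes $\alpha_j^*$ by $O(1/k)$ in every $L_p$. Stability follows with $t_0=1/2$ and $t_m=1/(4k)$ for $0<|m|\le k$.

Let $Z^*=\langle1,z\rangle-\langle f,\xi^*+\delta^*\rangle$, which is $O_P(n^{-1/2})$ by (18) and (30). By (9) and (14),

$$\hat\Delta^*(h)-\Delta(h)-Z^*=\sum_r\pi_r\Big\{\frac1{2r+1}-\langle U_rf-f+U_rz,\ \xi^*+\delta^*\rangle\Big\}.$$

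By (30), each expression in braces has mean $O(1/n)$. By Lemma 2, its centered $L_p$ norm is at most $Cn^{-1/2}\{\|U_rf-f\|+(2r+1)^{-1/2}\}$. Now (29) follows from (20), (15) and $1/n\le\nu R(h)^{1/2}$.

*Necessity:* We combine the random-sign construction of nonparametric testing (Ingster & Suslina 2003) with a category argument. Lower bounds at a fixed function were obtained for other functionals by Ritov & Bickel (1990).

Suppose that (10) fails. Then there are bandwidths $h_n\in H_n$ with $\rho(h_n)=O(\tau_n)$ along a subsequence, to which $n$ is restricted from now on. Let $T_n$ be any statistics, and let $\hat f$ be the smoother with bandwidth $h_n$.

Consider the closure of the infinitely differentiable periodic functions in the Hölder norm of order $s$. Let $\mathcal G$ be the set of its positive nonconstant members. Then $\mathcal G$ is an open subset of a Banach space, and $\mathcal G\subset\mathcal F_s$. For $s=1$ its members are continuously differentiable. We may assume that $T_n/\Delta(h_n)\to1$ in probability at every smooth $f\in\mathcal G$, since otherwise there is nothing to prove. Define

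$$\mathcal G_m=\Big\{f\in\mathcal G:\ P_f\{T_n<\tfrac12\Delta_{\mathrm{KL}}(\hat f,f)\}\le\tfrac12\ \text{ for all }n\ge m\Big\}.$$

The sample space is countable. By Fatou's lemma each of these probabilities is lower semicontinuous in $f$, so $\mathcal G_m$ is closed in $\mathcal G$. We show that it has empty interior. Baire's theorem then gives an $f\in\mathcal G$ outside every $\mathcal G_m$, and ratio consistency fails at this $f$.

Fix a smooth $f^0\in\mathcal G$ and put $M=1+\max f^0$. By Lemmas 1 and 3 there is a constant $B_0>0$ such that the event

$$\Omega_n=\{\Delta_{\mathrm{KL}}(\hat f,f^0)\le B_0\tau_n,\ \ T_n\le2B_0\tau_n\}$$

has $P_{f^0}$-probability tending to one.

Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Fix $c_0\in(0,1/4]$. For $\theta\in\{-1,1\}^N$ and $0\le x<1$, put

$$N=\lfloor c_0n^2\tau_n^2\rfloor,\qquad t^2=256MB_0\tau_n,\qquad f^\theta(x)=f^0(x)+t\sum_{i=0}^{N-1}\theta_i\varphi(Nx-i),$$

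and extend $f^\theta$ periodically. Note that $N\to\infty$ and $N\le n/4$. For large $n$ these functions have three properties.

First, they are close to $f^0$. The Hölder norm of $f^\theta-f^0$ is at most

$$CtN^s\le Cc_0^s(n^{4s}\tau_n^{4s+1})^{1/2}\le Cc_0^s,$$

where $C$ does not depend on $c_0$. If $c_0$ is small enough, all the $f^\theta$ lie in any prescribed neighborhood of $f^0$ in $\mathcal G$.

Second, on $\Omega_n$ their discrepancy is underestimated. The middle half of each of the $N$ cells contains at least $n/(4N)$ design points. Thus $\|f^\theta-f^0\|^2\ge t^2/4$, and

$$\big\|\sqrt{f^\theta}-\sqrt{f^0}\big\|^2\ge t^2/(16M)=16B_0\tau_n .$$

By (12) and the triangle inequality, on $\Omega_n$ we have

$$\Delta_{\mathrm{KL}}(\hat f,f^\theta)^{1/2}\ge\big\|\sqrt{f^\theta}-\sqrt{f^0}\big\|-\Delta_{\mathrm{KL}}(\hat f,f^0)^{1/2}\ge3(B_0\tau_n)^{1/2}.$$

Hence $T_n<\frac12\Delta_{\mathrm{KL}}(\hat f,f^\theta)$ on $\Omega_n$.

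Third, $\Omega_n$ remains likely under at least one of them. Let $J_\theta=dP_{f^\theta}/dP_{f^0}$ and $J=2^{-N}\sum_\theta J_\theta$. The Poisson generating function gives

$$E_{f^0}(J_\theta J_{\theta'})=\exp\Big\{\sum_j\frac{(f_j^\theta-f_j^0)(f_j^{\theta'}-f_j^0)}{f_j^0}\Big\}=\exp\Big(\sum_i\theta_i\theta_i'd_i\Big).$$

Here $0\le d_i\le Ct^2n/N$, because a cell contains at most $2n/N$ design points. Therefore

$$E_{f^0}J^2=\prod_i\cosh d_i\le\exp(Ct^4n^2/N)\le\exp(C/c_0),$$

which is bounded in $n$. By the Cauchy–Schwarz inequality,

$$2^{-N}\sum_\theta P_{f^\theta}(\Omega_n^c)\le\{E_{f^0}J^2\cdot P_{f^0}(\Omega_n^c)\}^{1/2}\to0 .$$

So for large $n\ge m$ some $\theta$ has $P_{f^\theta}(\Omega_n)>1/2$. By the second property, $f^\theta\notin\mathcal G_m$. Smooth functions are dense in $\mathcal G$, so $\mathcal G_m$ has empty interior. ∎

## D Proofs of Theorem 3 and Proposition 1

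*Proof of (11):* In all three cases $R(h)\ge cn^{-4/5}$ by (16). Let $\Lambda(h)$ be the error of the criterion minus $Z$, or minus $Z^*$ in case (c). Put $u_n=\sup_h|\Lambda(h)|/\Delta(h)$. The definition of $\hat h$ gives

$$(1-u_n)\Delta(\hat h)\le(1+u_n)\inf_h\Delta(h)+1/n .$$

By Lemma 3, $1/\inf_h\Delta(h)=O_P(n^{4/5})$. Hence, if $u_n\to0$ in probability, the ratio in (11) is $1+O_P(u_n+n^{-1/5})$.

Take $\varepsilon<1/10$. In case (c), (29) and Lemma 3 give $u_n=O_P(n^{-1/10+\varepsilon})$. In cases (a) and (b), (8) and Lemma 3 give

$$u_n=O_P\big\{n^{2/5}(A_k+\kappa+\nu)+q^{-1}+q\omega_k^2\big\}. \tag{31}$$

In case (b), bounded variation implies $\sum_j|f_{j+m}-f_j|\le C|m|$, so $A_k^2\le\omega_k^2\le Ck/n$. Also $\kappa$ is smaller than any power of $1/n$. Thus (31) tends to zero.

In case (a), $\kappa=o(n^{-2/5})$ and $q\omega_k^2\le Ck^3/n^2\to0$. It remains to show that $A_k=o(k/n)$. Given $d>0$, write $f=f^{[1]}+f^{[2]}$, where $f^{[1]}$ is smooth and periodic, and the derivative of $f^{[2]}$ has $L_2[0,1]$ norm at most $d$. The Cauchy–Schwarz inequality on each grid interval gives $\|S_1f^{[2]}-f^{[2]}\|\le d/n$. Therefore

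$$A_k\le dk/n+C_d(k/n)^2 .$$

Since $d$ is arbitrary, $A_k=o(k/n)=o(n^{-2/5})$, and (31) tends to zero.

If $n^{1/4}\le k\le n^{1/2}$ in case (a), then $A_k+\kappa=O(n^{-1/2})$ and $q^{-1}+q\omega_k^2=O(n^{-1/4})$. This gives the stated rate. ∎

*Proof of Proposition 1:* For the original version, $a(y+1)-a(y)\le4$ for all $y\ge0$. The function $g$ in the proof of Lemma 4 therefore satisfies

$$g'(\lambda)=E\{a(Y+1)-a(Y)\}-1/\lambda\le-1,\qquad 0<\lambda\le1/5 .$$

Since $k$ is fixed, $\delta_j=g(qf_j)+O(1/n)$. Fix a bandwidth $h_0$. By (27) and the moment bound on the $X_r$,

$$\Lambda(h_0)=\langle f-W_{h_0}f,\ g(qf)\rangle+o_P(1).$$

By (13), the bound on $g'$ and (16), the inner product is at most $-q\langle f-W_{h_0}f,f\rangle\le-ch_0^2$ for large $n$. On the other hand, Lemmas 1 and 3 give $\Delta(h_0)\le Ch_0^4+o_P(1)$. Neither $c$ nor $C$ depends on $h_0$.

Choose $h_0$ so small that $ch_0^2>Ch_0^4$. Since $\Delta(\hat h)\ge0$, there is $c_1>0$ such that, with probability tending to one,

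$$\Lambda(\hat h)\le\hat\Delta^k(\hat h)-Z\le\Delta(h_0)+\Lambda(h_0)+1/n\le-c_1 .$$

For fixed $k$, (8) gives $|\Lambda(\hat h)|\le C\zeta\{R(\hat h)^{1/2}+\nu\}$. Hence $1/R(\hat h)=O_P(1)$, and Lemma 3 yields $1/\Delta(\hat h)=O_P(1)$. ∎
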